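# The Probability of Error of the Knowledge Gradient Algorithm with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Gao studied the finite-time performance of the knowledge gradient (KG) algorithm for best arm identification with known variances, and left the case of unknown variances open. We settle that case. For normal rewards with distinct means and the standard non-informative prior, the probability of error after $t$ rounds is
$$\exp\Big\{-\frac{\pi}{2}\sqrt t+O(t^{3/8})\Big\}.$$
The decay is never exponential, and its leading term does not depend on the number of arms, the means, the variances or the initial sample size. This holds although the sample allocation converges to equal allocation, whose error decays exponentially. A conjugate prior on the variances does not restore exponential decay. It changes the speed to $t^{2/3}\log t$, with a constant that we also determine. If two inferior arms have the same mean, the speed is $\sqrt{t/\log t}$ under either prior. The same laws hold for the simple regret. We also bound the sample allocation and the cumulative regret.

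## 1 Introduction

In fixed-budget best arm identification (BAI), an agent distributes a limited number of noisy observations among $k$ arms and then recommends one of them. The central question about an algorithm is how fast its probability of a wrong recommendation falls with the budget. For normal rewards and fixed positive sampling proportions, the decay is exponential and the exponent is known [7].

The knowledge gradient (KG) algorithm [8, 6] spends each observation where it most increases the expected value of the largest posterior mean. Reward variances are rarely known in applications. The version of KG that learns them uses Student predictive distributions. It is the $\mathrm{LL}_1$ allocation of Chick, Branke and Schmidt [2]; see also Frazier and Powell [5].

Most of the theory concerns typical sample paths. Consistency was proved in [6]. Ryzhov [13] derived limiting allocations for KG and expected improvement, and the unknown-variance part of that work was taken further by Du, Gao and Ryzhov [4]. Yang, Gao and Ho [16] computed the rate of posterior convergence of KG. Wang and Powell [14] gave a Bayesian finite-time guarantee under a submodularity assumption.

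Our starting point is the work of Li and Gao [11]. For known variances, they give bounds on the sample allocation, the probability of error (PE), the simple regret (SR) and the cumulative regret (CR), stated beyond a random time. Their upper and lower bounds on PE have different exponents. Their Remark 3.2 singles out unknown variances as a case for which techniques are lacking.

We determine the decay of the PE $e_t$ in that case.

| Variance estimate | Means | $-\log e_t$ | Result |
|---|---|---|---|
| non-informative prior | distinct | $\frac\pi2\sqrt t+O(t^{3/8})$ | Theorem 3.2 |
| inverse-gamma prior with scale $q/2$ | distinct | $(\frac13+o(1))(q/\sigma_{\max}^2)^{1/3}\,t^{2/3}\log t$ | Theorem 3.4 |
| either prior | two inferior arms tie | $\Theta(\sqrt{t/\log t})$ | Theorem 3.3 |
| bounded below by a constant | distinct | $\Theta(t)$ | Proposition 3.3 |

The first row is the main result. It says that, to first order, easy and hard instances have the same error rate. To our knowledge, the rate of the frequentist PE of this algorithm was not previously known, even for two arms.

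The constant $\pi/2$ has a short informal explanation. With probability about $e^{-\ell}$, the first rewards of an inferior arm cluster so tightly around the best mean that its KG value drops to $e^{-\ell}$. The algorithm then ignores that arm as long as the standardized partial sums of the best arm stay in $[-\sqrt{2\ell},\sqrt{2\ell}]$. They do so for $t$ steps with probability about $\exp\{-\pi^2t/(16\ell)\}$, and
$$\min_{\ell>0}\Big\{\ell+\frac{\pi^2t}{16\ell}\Big\}=\frac\pi2\sqrt t .$$
The main work is to prove that no other sequence of rare events is cheaper.

Two earlier ideas are close to ours. Wu and Zhou [15] showed that an unlucky initial sample can freeze an arm under optimal computing budget allocation, which makes the PE of that method subexponential. Komiyama [9] showed that two tied inferior arms can absorb the budget of the Bayes optimal algorithm with known variances. Our construction for ties uses the same configuration. Neither work gives the error rate of KG. Li and Wan [12] study a related question, the limits and value of targeting rate-optimal allocations.

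### Organization of the Paper

Section 2 defines the problem, the algorithm and the measures. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

There are $k\ge2$ arms. The $m$-th pull of arm $i$ returns $X_{i,m}\sim\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$, and all rewards are independent. The agent knows neither the means nor the variances. The best arm $b$ is unique. Let $\Delta_i=\mu_b-\mu_i$ and $\sigma_{\max}=\max_i\sigma_i$, and let $\delta$ be the smallest positive difference between two means. Put
$$\theta_i(m)=\frac1m\sum_{s\le m}X_{i,s},\qquad Q_i(m)=\sum_{s\le m}\big(X_{i,s}-\theta_i(m)\big)^2 .$$

The agent uses a flat prior on each mean, and a prior density proportional to $(\sigma^2)^{-a/2-1}e^{-q/(2\sigma^2)}$ on each variance. We consider the *non-informative prior* $a=q=0$ and the *inverse-gamma priors* $a,q>0$. A statement that names no prior holds for both.

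After $m$ pulls of arm $i$, its posterior mean is $\theta_i(m)$. The predictive law of the next change in this mean is that of $\zeta_i(m)T_{\nu_m}$. Here $T_\nu$ is a Student variable with $\nu$ degrees of freedom, and
$$\nu_m=m-1+a,\qquad \zeta_i(m)^2=\frac{q+Q_i(m)}{\nu_m\,m(m+1)} .\tag{1}$$

### 2.2 Knowledge Gradient

The *count* of an arm is its number of pulls so far, and $N_{i,t}$ is the count of arm $i$ after round $t$. When we describe a pull, all quantities refer to the moment just before it.

The *rival* of arm $i$ is the arm $j\ne i$ with the largest current sample mean. It is almost surely unique. The *gap* of arm $i$ is $g_i=|\theta_i-\theta_j|$. Write $\Psi_\nu(z)=\mathbb E(T_\nu-z)^+$. The KG value of arm $i$ at count $m$ is
$$v_i=\mathbb E\big(\zeta_i(m)T_{\nu_m}-g_i\big)^+=\zeta_i(m)\,\Psi_{\nu_m}\big(g_i/\zeta_i(m)\big).$$

**Algorithm 1 (KG with unknown variances).**

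1. Pull each arm $n_0$ times, where $n_0\ge3$ is fixed.
2. In each later round, pull the arm with the largest $v_i$, breaking ties by label.
3. After round $t$, recommend $J_t=\arg\max_i\theta_i(N_{i,t})$.

We call $h_i=-\log v_i$ the *score* of arm $i$, so the algorithm pulls the arm with the smallest score. We write $H_i(m,g)$ for the score at count $m$ and gap $g$. It increases with $g$.

### 2.3 Performance Measures

Performance is evaluated under the true means and variances. As in [11], the PE, SR and CR are
$$e_t=\mathbb P(J_t\ne b),\qquad r_t=\mathbb E\,\Delta_{J_t},\qquad R_t=\sum_i\Delta_i\,\mathbb E N_{i,t}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the instance, the prior and $n_0$. "For large $t$" means beyond a deterministic threshold with the same dependence.

## 3 Theoretical Results

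We begin with five lemmas. The first two describe the KG values, the third concerns sample variances, and the last two concern a random walk confined to a strip. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables, and $\Psi_\infty(z)=\mathbb E(Z-z)^+$.

**Lemma 3.1.** For $z\ge0$ and $\nu\ge2$, $\Psi_\nu(z)$ is nonincreasing in $\nu$, is at least $\Psi_\infty(z)$, and satisfies
$$\frac1{3\nu}\le\Psi_\nu(z)\,(1+z^2/\nu)^{(\nu-1)/2}\le1 .$$
Consequently,
$$0\le H_i(m,g)-\log\frac1{\zeta_i(m)}-\frac{\nu_m-1}2\log\Big(1+\frac{m(m+1)g^2}{q+Q_i(m)}\Big)\le\log(3\nu_m).\tag{2}$$

**Lemma 3.2.** Suppose that step 2 pulls arm $i$ at count $n$, and that its rival $j$ has count $m$. Then $g_j\le g_i$. If $m\le n$, then also $\zeta_j(m)\le\zeta_i(n)$.

**Lemma 3.3.** The increments of $m\mapsto Q_i(m)/\sigma_i^2$ are independent $\chi_1^2$ variables, and $Q_i(m)$ is independent of $\theta_i(m)$. For integers $d\ge0$ and for $p,u>0$,
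$$\mathbb P(\chi_d^2\le pu)\le e^{p/2}u^{d/2}.\tag{3}$$
For $d\ge1$ and $x>0$, each of the events $\{\chi_d^2\ge d+2\sqrt{dx}+2x\}$ and $\{\chi^2_d\le d-2\sqrt{dx}\}$ has probability at most $e^{-x}$.

**Lemma 3.4.** Let $Y_n=y_0+dn+Z_1+\dots+Z_n$ with $y_0,d\in\mathbb R$. For $L,r>0$ and $A=(L+r)/r$,
$$\mathbb P\big(|Y_1|\le L,\dots,|Y_n|\le L\big)\le A\Big(e^{-\pi^2/(8(L+r)^2)}+2Ae^{-r^2/2}\Big)^n .$$

**Lemma 3.5.** Let $W_m=Z_1+\dots+Z_m$ and $V_m=\sum_{s\le m}(Z_s-W_m/m)^2$. For each $K\ge1$ there are $c,C>0$, depending only on $K$, with the following property. If $L\ge1$ and $t\ge(K+1)L^2$, then with probability at least $c\exp\{-\pi^2t/(8L^2)\}$, all $2\le m\le t$ satisfy:

- (i) $|W_m|\le\min\{L,Cm\}$;
- (ii) $(m-1)/V_m\le1+C\big(1/L+\sqrt{(\log m)/m}\big)$;
- (iii) $(m-1)(|W_m|+1)^2/V_m\le L^2+CL\log t$;
- (iv) $W_m<0$ if $m\ge t-KL^2$.

### 3.1 Analysis of the Sample Allocation

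For $t^{1/3}\le x\le t$, let $G_t(x)$ be the event that, for all $i$ and all $n_0\le m\le t$,
$$|\theta_i(m)-\mu_i|\le\sigma_i\sqrt{\frac{2x}m},\qquad \Big|\frac{Q_i(m)}{\sigma_i^2}-(m-1)\Big|\le2\sqrt{mx}+2x,\qquad \frac{Q_i(m)}{\sigma_i^2(m-1)}\ge e^{-1-\frac{2x}{m-1}}.\tag{4}$$
By Lemma 3.3 and the normal tail bound, $G_t(x)$ fails with probability at most $5kte^{-x}$.

Let $M=\lceil C_1x\rceil$. The constant $C_1$ is chosen so large that, on $G_t(x)$, every $M\le m\le t$ satisfies
$$|\theta_i(m)-\mu_i|\le\delta/8,\qquad \sigma_i^2m/2\le q+Q_i(m)\le2\sigma_i^2m .\tag{5}$$
Call an arm *mature* once its count is at least $M$. Let $F_t(x)$ be the event that $G_t(x)$ holds and some arm is still immature after round $t$. On $G_t(x)$ the recommendation is correct if all arms are mature. Hence
$$e_t\le5kte^{-x}+\mathbb P(F_t(x)).\tag{6}$$

The first proposition describes what the algorithm must be doing while it neglects an arm.

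**Proposition 3.1.** There are constants $C_2,C_3$ such that the following hold on $F_t(x)$, for large $t$ and all $t^{1/3}\le x\le t$.

- (a) Every arm pulled in rounds $kn_0+1,\dots,t$ has score at most $C_2x\log t$.
- (b) Every arm pulled in these rounds at a count of at least $C_3x$ is mature and has gap at most $\delta/8$. If the means are distinct, its rival is immature.

Such behavior is unlikely to last.

**Proposition 3.2.** There is $\kappa>0$ such that $\mathbb P(F_t(x))\le e^{-x}$ for $x=\kappa\sqrt{t/\log t}$ and large $t$.

**Theorem 3.1.** For large $t$, with probability at least $1-\exp\{-c\sqrt{t/\log t}\}$,
$$\max_i\Big|\frac{N_{i,t}}t-\frac1k\Big|\le\frac C{\log t}.$$

### 3.2 Analysis of PE, SR and CR

Inserting the counts of Theorem 3.1 into a fixed-sample tail bound would predict exponential decay of the PE. That prediction is wrong, because errors occur mainly on paths where the allocation is atypical.

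**Theorem 3.2.** Suppose that the means are distinct and the prior is non-informative. Then, for large $t$,
$$\exp\Big\{-\frac\pi2\sqrt t-Ct^{1/4}\log t\Big\}\le e_t\le\exp\Big\{-\frac\pi2\sqrt t+Ct^{3/8}\Big\}.$$

The next theorem covers all remaining instances.

**Theorem 3.3.** Suppose that two inferior arms have the same mean. Then, for large $t$,
$$\exp\{-C\sqrt{t/\log t}\}\le e_t\le\exp\{-c\sqrt{t/\log t}\}.$$

**Corollary 3.1.** On every instance,
$$\log r_t=\log e_t+O(1),\qquad R_t=\frac tk\sum_i\Delta_i+O\Big(\frac t{\log t}\Big).$$
In the setting of Theorem 3.2, also
$$\mathbb P(J_s\ne b\text{ for some }s\ge t)=\exp\Big\{-\frac\pi2\sqrt t+O(t^{3/8})\Big\},$$
and the budget needed for $e_t\le\alpha$ is $(4/\pi^2+o(1))\log^2(1/\alpha)$ as $\alpha\to0$.

*Remark 3.1.* The proof of Theorem 3.2 also identifies how errors happen. Conditionally on an error, the event $F_t(2\sqrt t)$ has probability tending to one. On that event some arm has $O(\sqrt t)$ pulls. Moreover, all but $O(t^{7/8})$ pulls are made against a rival whose sample variance is at most $t^{-2/3}$ times its true variance.

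### 3.3 Alternative Variance Estimates

An inverse-gamma prior keeps $q+Q_i(m)$ away from zero, so it is the natural remedy. It improves the rate, but the decay remains subexponential and its leading term still ignores the means.

**Theorem 3.4.** Suppose that the means are distinct and $a,q>0$. Then
$$\lim_{t\to\infty}\frac{-\log e_t}{t^{2/3}\log t}=\frac13\Big(\frac q{\sigma_{\max}^2}\Big)^{1/3}.$$

A lower bound that does not fade with the count does restore exponential decay.

**Proposition 3.3.** Fix $s_0>0$, and replace $q+Q_i(m)$ in (1) by $\max\{q+Q_i(m),\nu_ms_0^2\}$. If the means are distinct, then $e^{-Ct}\le e_t\le e^{-ct}$ for large $t$.

The number $s_0$ need not be a valid lower bound on the true standard deviations.

## 4 Examples

These examples apply the theorems and do not rely on simulation. For comparison, equal allocation has PE $\exp\{-(\Gamma+o(1))t\}$, where $\Gamma=\min_{i\ne b}\Delta_i^2/(2k(\sigma_b^2+\sigma_i^2))$.

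*Instance 1.* Take two arms with unit variances and gap $\Delta$. Equal allocation needs about $8\Delta^{-2}\log(1/\alpha)$ pulls to reach PE $\alpha$. KG with the non-informative prior needs about $(4/\pi^2)\log^2(1/\alpha)$ pulls, for every fixed $\Delta$. The ratio of the two budgets tends to infinity as $\alpha\to0$, although the two rules have the same limiting allocation.

*Instance 2.* The first test instance of [11] has nine arms of mean 1, one arm of mean 2, and unit variances. Here $\Gamma=1/40$. By Theorem 3.3, KG with unknown variances has $-\log e_t=\Theta(\sqrt{t/\log t})$. That theorem applies to all five instances of [11].

These are statements about small error probabilities. The terms $\Gamma t$ and $\frac\pi2\sqrt t$ cross at $t=(\pi/(2\Gamma))^2$, and the remainder in Theorem 3.2 depends on the instance. The results are therefore compatible with the good performance reported for KG at moderate budgets.

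## 5 Conclusions and Discussion

With unknown variances, the error rate of KG on instances with distinct means is set by the collapse of a variance estimate. Under the non-informative prior this gives the law $-\log e_t\sim\frac\pi2\sqrt t$ on all such instances. A conjugate prior weakens the effect, and a fixed floor on the variance estimates removes it.

We have not determined the leading constant in Theorem 3.3. We also expect, but have not proved, that the constant $\pi/2$ persists when Algorithm 1 is applied to other light-tailed rewards with bounded positive densities.

## Appendix

We use two classical facts.

- *Anderson's inequality* [1]. Shifting a centered Gaussian vector or process cannot increase the probability that it lies in a given symmetric convex set.
- *The small-ball bound.* For standard Brownian motion $B$, the alternating series for the law of $\sup|B|$ (see [3]) gives $\mathbb P(\sup_{u\le s}|B_u|\le L)\le\frac4\pi e^{-\pi^2s/(8L^2)}$.

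From Section A.6 on, $t$ is large.

### A.1 Proof of Lemma 3.1

Write $T_\nu=Z/\sqrt{U_\nu}$, where $U_\nu=\chi^2_\nu/\nu$ is independent of $Z$. For $\nu<\nu'$, realize $\chi^2_{\nu'}$ as $\chi_\nu^2$ plus an independent $\chi^2_{\nu'-\nu}$. Then $\mathbb E[U_\nu\mid U_{\nu'}]=U_{\nu'}$.

We have $\Psi_\nu(z)=\mathbb E\psi(U_\nu)$, where $\psi(u)=\int_z^\infty\mathbb P(Z>y\sqrt u)\,dy$ is convex. Jensen's inequality gives $\Psi_\nu\ge\Psi_{\nu'}\ge\Psi_\infty$.

The density of $T_\nu$ is $c_\nu(1+y^2/\nu)^{-(\nu+1)/2}$, where $c_\nu=\mathbb E\sqrt{U_\nu}/\sqrt{2\pi}$. Jensen's inequality also gives $1/3<c_2\le c_\nu\le(2\pi)^{-1/2}$. The upper bound now follows from
$$\Psi_\nu(z)\le\mathbb E[T_\nu;T_\nu>z]=\frac{c_\nu\nu}{\nu-1}(1+z^2/\nu)^{-(\nu-1)/2}.$$
For the lower bound, let $w=\sqrt{\nu+z^2}$. Then $\nu+(z+y)^2\le(w+y)^2$ for $y\ge0$, so
$$\Psi_\nu(z)\ge c_\nu\nu^{(\nu+1)/2}\int_0^\infty\frac{y\,dy}{(w+y)^{\nu+1}}=\frac{c_\nu}{\nu-1}(1+z^2/\nu)^{-(\nu-1)/2}.$$
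Taking $z=g/\zeta_i(m)$ gives (2). ∎

### A.2 Proof of Lemma 3.2

If arm $i$ has the largest sample mean, then $j$ has the second largest and $g_j=g_i$. Otherwise $j$ has the largest, and its lead over the second is at most its lead over $i$. So $g_j\le g_i$ in both cases.

The quantity $\mathbb E(\zeta T_\nu-g)^+$ is strictly increasing in $\zeta$, and nonincreasing in $g$ and in $\nu$. If $m\le n$ and $\zeta_j(m)>\zeta_i(n)$, then $v_j>v_i$, and arm $i$ would not be pulled. ∎

### A.3 Proof of Lemma 3.3

We have $Q_i(m+1)-Q_i(m)=\frac m{m+1}(X_{i,m+1}-\theta_i(m))^2$. The jointly normal variables $X_{i,s+1}-\theta_i(s)$ are uncorrelated, and those with $s<m$ are uncorrelated with $\theta_i(m)$. This proves the first sentence.

Markov's inequality applied to $\exp\{-\chi_d^2/(2u)\}$ bounds the left side of (3) by $e^{p/2}(1+1/u)^{-d/2}$. The last sentence is Lemma 1 of [10]. ∎

### A.4 Proof of Lemma 3.4

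By Anderson's inequality we may take $y_0=d=0$. Let $\omega=\pi/(2(L+r))$. The function $\cos\omega y$ is nonnegative for $|y|\le L+r$. For $|y|\le L$ it is at least $\sin\omega r\ge1/A$. Hence, for $|y|\le L$,
$$\mathbb E[\cos\omega(y+Z);|y+Z|\le L]\le e^{-\omega^2/2}\cos\omega y+\mathbb P(|Z|>r)\le\big(e^{-\omega^2/2}+2Ae^{-r^2/2}\big)\cos\omega y .$$
Iterate this $n$ times, and use $\cos\omega Y_n\ge1/A$ on the event in question. ∎

### A.5 Proof of Lemma 3.5

Let $W_m=B_m$ for a Brownian motion $B$, and put $\gamma=\pi^2/(8L^2)$. Let $E$ be the event that $|B|\le L$ on $[0,t]$ and $B<0$ on $[t-KL^2,t]$.

Put $s=t-(K+1)L^2$, and let $E'$ be the event that $|B|\le L$ on $[0,s]$. Optional stopping for the martingale $e^{\gamma u}\cos(\pi B_u/(2L))$ gives $\mathbb E[\cos(\pi B_s/(2L));E']=e^{-\gamma s}$. Together with the small-ball bound, this yields
$$\mathbb P(E',|B_s|\le L/2)\ge\Big(1-\frac4\pi\cos\frac\pi4\Big)e^{-\gamma s}\ge0.09\,e^{-\gamma s}.$$
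From any point of $[-L/2,L/2]$, the remaining requirements of $E$ have probability at least $c(K)$, by Brownian scaling. So $\mathbb P(E)\ge ce^{-\gamma t}$.

Let $S$ be an event determined by $Z_1,\dots,Z_m$, with $m\le t$. The Markov property, Anderson's inequality and the small-ball bound give $\mathbb P(S\cap E)\le\frac4\pi e^{-\gamma(t-m)}\mathbb P(S)$. Therefore $\mathbb P(S\mid E)\le Ce^{\gamma m}\mathbb P(S)$.

Put $x_m=\gamma m+2\log m+C_0$, with $C_0=C_0(K)$ large. By Lemma 3.3 and a union bound, with conditional probability at least $1/2$ given $E$, all $2\le m\le t$ satisfy
$$|W_m|\le\sqrt{2mx_m},\qquad V_m\ge m-1-2\sqrt{mx_m},\qquad V_m\ge(m-1)e^{-1-2x_m/(m-1)}.$$
Since $x_m\le Cm$, these bounds give (i) and $V_m\ge c(m-1)$. The middle bound then gives $(m-1)/V_m\le1+C\sqrt{x_m/m}$, which implies (ii).

For (iii), it remains to bound $\sqrt{x_m/m}\,(|W_m|+1)^2$ by $CL\log t$. If $m\ge L^2$, use $\sqrt{x_m/m}\le C\sqrt{\log t}/L$. If $m<L^2$, use $x_m\le C\log t$ and $(|W_m|+1)^2\le CL\sqrt{mx_m}$. Property (iv) is part of $E$. ∎

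### A.6 Proof of Proposition 3.1

On $G_t(x)$ all gaps are at most $C\sqrt t$, and $q+Q_j(m)\ge ce^{-2x/(m-1)}$. By (2), an arm with count $m\le t$ has score at most $C(m\log t+x)$. On $F_t(x)$ one arm has count below $M$ throughout, so the smallest score is always at most $C_2x\log t$. This proves (a).

A mature arm with count $n$ has $\zeta_i(n)\le1$. So (2) gives
$$H_i(n,g)\ge\frac{n-2}2\log\Big(1+\frac{n^2g^2}{q+Q_i(n)}\Big).\tag{A.1}$$
If $g>\delta/8$, then (5) and $n\ge t^{1/3}$ make the right side at least $(n\log t)/10$. For $n\ge C_3x$ with $C_3$ large, the arm is mature and this contradicts (a). If the means are distinct, the sample means of two mature arms differ by at least $3\delta/4$. This proves (b). ∎

We record one more consequence of (4) and (A.1). On $G_t(x)$, if $M\le n\le t$ and $H_i(n,g)\le\ell\le n$, then
$$n^2g^2\le(q+Q_i(n))\big(e^{2\ell/(n-2)}-1\big)\le2\sigma_i^2\ell\Big(1+C\sqrt{x/n}+C\ell/n\Big).\tag{A.2}$$

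### A.7 Proof of Proposition 3.2

The constants in this proof do not depend on $\kappa$.

At least $t/3$ of the first $t$ pulls are made at a count $n\ge t/(2k)$. Consider such a pull on $F_t(x)$, of an arm $i$ whose rival $j$ has count $m$. Proposition 3.1(a) and (A.2) give $tg_i\le L$, where $L=C_4\sqrt{x\log t}$.

If $M\le m\le n$, then Lemma 3.2 and (5) give $m\ge cn$. Hence either $m<M$ or $m\ge\varepsilon t$, for a constant $0<\varepsilon\le1/(2k)$. Some ordered pair $(i,j)$ accounts for at least $t/(3k^2)$ of these pulls. Fix a pair, and call its pulls of this kind *close*.

Among the rounds up to $t$ that begin with arm $i$ at count at least $t/(2k)$, define *phases* as follows. For each $n_0\le m<M$, one phase consists of the rounds that begin and end with arm $j$ at count $m$. A last phase consists of the rounds that begin with arm $j$ at count at least $\varepsilon t$. There are at most $M$ phases, each is an interval, and they contain all close pulls. The phase of a round, if any, is known before its reward is observed.

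Let $Y_s=t(\theta_i-\theta_j)$ just before round $s$. Let $\xi_s$ be the standardized reward of round $s$; these variables are independent and standard normal. Within a phase, arms $i$ and $j$ are pulled only at counts of at least $\varepsilon t$. The update formula for a sample mean therefore gives
$$Y_{s+1}-Y_s=w_s\xi_s+d_s ,$$
where $w_s$ is predictable and $|w_s|\le C$. On $G_t(x)$ we have $|d_s|\le C\sqrt{x/t}$. At a close pull, $w_s\ge\sigma_i$.

Let $f$ be a convex function whose derivative is $y/(2L)$ clipped to $[-1,1]$, and put
$$\Lambda_s=f(Y_{s+1})-f(Y_s)-f'(Y_s)(Y_{s+1}-Y_s)\ge0 .$$
Choose $\eta>0$ with $\mathbb P(|Z|\le\eta)\le1/(12k^2)$. Outside an event of probability $e^{-ct}$, at most $t/(6k^2)$ rounds have $|\xi_s|\le\eta$. Every other close pull has $|Y_s|\le L$ and $|Y_{s+1}-Y_s|\ge\sigma_i\eta/2$, so $\Lambda_s\ge c/L$. If there are at least $t/(3k^2)$ close pulls, the sum of $\Lambda_s$ over all phases is therefore at least $ct/L$.

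Since $f$ is 1-Lipschitz, its increase over a phase $P$ is at most $\varsigma_P\sum_{s\in P}(Y_{s+1}-Y_s)$ for some sign $\varsigma_P$. So, for some choice of signs,
$$\sum_P\sum_{s\in P}\big(\varsigma_P-f'(Y_s)\big)w_s\xi_s\ge ct/L-C\sqrt{xt}.$$
Here $t/L=\sqrt{xt}/(C_4\kappa)$. For small $\kappa$, the right side is thus at least $c\sqrt{xt}/\kappa$.

For fixed signs, the left side is a sum of at most $t$ standard normal variables with bounded predictable coefficients. It reaches this level with probability at most $e^{-cx/\kappa^2}$. Hence
$$\mathbb P(F_t(x))\le e^{-ct}+k^22^Me^{-cx/\kappa^2},$$
which is at most $e^{-x}$ if $\kappa$ is small. ∎

### A.8 Proof of Theorem 3.1

Let $t'=\lfloor t/(2k)\rfloor$ and $x=\kappa\sqrt{t'/\log t'}$. By Proposition 3.2, with probability at least $1-(5kt+1)e^{-x}$, the event $G_t(x)$ holds and all arms are mature after round $t'$.

From then until round $t$, all gaps lie in $[3\delta/4,C]$. By (2) and (5), an arm with count $n$ has score $\frac n2\log n+O(n)$.

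Consider the last pull of the most pulled arm. It is made after round $t'$, at a count $n\ge t/k-1$. Any other arm, with count $m\le n+1$ at that moment, satisfies
$$n(\log n-C)\le m(\log n+C).$$
So all final counts lie between $n(1-C/\log t)$ and $n+1$. They sum to $t$, and the claim follows. ∎

### A.9 Proof of Theorem 3.2

#### Upper bound

Put
$$x=2\sqrt t,\qquad n_1=\lceil t^{7/8}\rceil,\qquad u=t^{-2/3},\qquad r=t^{1/8},\qquad \varepsilon=t^{-1/8}.$$
Since $2>\pi/2$, by (6) it suffices to bound the probability of $F=F_t(x)$. A pull in the first $t$ rounds is *late* if it is made at a count of at least $n_1$. There are at least $t-kn_1$ late pulls.

**Step 1: every late pull requires a collapsed variance.** On $F$, consider a late pull of arm $i$ with count $n$ and gap $g$. Its rival $j$ has count $m<M$, by Proposition 3.1(b). We call $(j,m)$ the *anchor* of the pull. Since $|\theta_j(m)-\mu_i|\le\delta/4$, the anchor determines $i$.

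Lemma 3.2 and (5) give $Q_j(m)/(m-1)\le CM^2/n_1^2\le Ct^{-3/4}$. Proposition 3.1(a) and (A.2) give $mg^2\le CMx\log t/n_1^2\le Ct^{-3/4}\log t$. Therefore
$$Q_j(m)+m(m+1)g^2\le\sigma_j^2(m-1)u .\tag{A.3}$$
Define $D_j(m)$ by
$$Q_j(m)=\sigma_j^2(m-1)\,u\,e^{-2D_j(m)/(m-1)} .$$
For an anchor, (A.3) and (4) give $0\le D_j(m)\le x$. Lemma 3.2, (2) and (A.3) give
$$H_i(n,g)\le H_j(m,g)\le C\log t+\frac{D_j(m)}{m-1}+\frac{m-2}2\cdot\frac{2D_j(m)}{m-1}=D_j(m)+C\log t .$$

Let $(j^*,m^*)$ be an anchor with the largest $D_j(m)$, and let $\ell=\lfloor D_{j^*}(m^*)\rfloor$. Apply (A.2) again, noting that $\sqrt{x/n_1}\le Ct^{-3/16}$ and $\sqrt{2\ell}\le2t^{1/4}$. Every late pull then satisfies
$$ng/\sigma_i\le L,\qquad\text{where }L=\sqrt{2\ell}+r .\tag{A.4}$$

**Step 2: the probability of the anchors.** Let $m_j$ be the largest count at which arm $j$ is an anchor, with $m_j=1$ if it never is. Call $\lambda=(\ell,j^*,m^*,m_1,\dots,m_k)$ the *label* of the path. There are at most $t^{k+3}$ labels. Fix one, and put $p=\sum_j(m_j-1)$.

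A path in $F$ with this label lies in the event
$$S_\lambda=\big\{D_{j^*}(m^*)\ge\ell,\ \text{ and }\ Q_j(m_j)\le\sigma_j^2(m_j-1)u\text{ for all }j\big\}.$$
By (3), the condition on an arm $j\ne j^*$ has probability at most $(eu)^{(m_j-1)/2}$. For $j=j^*$, apply (3) to the independent variables $Q_j(m^*)$ and $Q_j(m_j)-Q_j(m^*)$. This gives the bound
$$e^{-\ell}(eu)^{(m^*-1)/2}\cdot e^{(m_j-1)/2}u^{(m_j-m^*)/2}.$$
Multiplying over the arms,
$$\mathbb P(S_\lambda)\le e^{-\ell}(e\,t^{-1/3})^p .\tag{A.5}$$
The event $S_\lambda$ belongs to the $\sigma$-field $\mathcal H$ generated by the first $M$ rewards of every arm.

**Step 3: the anchor changes at most $p$ times.** Take a path in $F$ with label $\lambda$. Consider two successive late pulls with different anchors $(j,m)$ and $(j',m')$. We claim that $j$ or $j'$ is pulled between them.

This is clear if $j=j'$. Suppose that $j\ne j'$ and neither is pulled between them. Both arms are immature, so neither receives either late pull. The first rival is $j$, which requires $\theta_j(m)>\theta_{j'}(m')$. The second rival is $j'$, which requires the opposite inequality. This proves the claim.

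Each change of anchor therefore uses a separate pull of some arm $j$ at a count in $[n_0,m_j]$. There are at most $p$ such pulls.

**Step 4: the probability of the late pulls.** With $\lambda$ fixed, make the following definition on every path. List the late pulls in time order, stopping before the first one that violates (A.4). Split the list into maximal *runs* with the same pulled arm, the same rival and the same rival count. Let $\tau_1,\tau_2,\dots$ be their lengths, with length zero for runs that do not exist. By Steps 1 and 3, a path in $F$ with label $\lambda$ satisfies
$$\tau_1+\dots+\tau_{p+1}\ge t-kn_1 .\tag{A.6}$$

The start of a run is known before the reward of its first pull is observed. Condition on $\mathcal H$ and on the history at that moment. Suppose that the run starts with arm $i$ at count $n$, and rival $j$ at count $m$. Since $n>M$, the process
$$Y_s=(n+s)\big(\theta_i(n+s)-\theta_j(m)\big)/\sigma_i,\qquad s\ge0,$$
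is conditionally a Gaussian random walk with unit variance and constant drift. A run of length greater than $s$ requires $|Y_1|,\dots,|Y_s|\le L$.

Put $y=L+r\in[2t^{1/8},4t^{1/4}]$ and $\gamma=\pi^2/(8y^2)-1/t\in(0,1)$. By Lemma 3.4, the conditional probability that the length $\tau$ of the run exceeds the integer $s$ is at most $4t^{1/8}e^{-\gamma s}$. With $\beta=(1-\varepsilon)\gamma$, the conditional expectation of $e^{\beta\tau}$ is therefore at most
$$1+4t^{1/8}\,\frac{e^\beta-1}{1-e^{-\varepsilon\gamma}}\le Ct^{1/4}.$$
Apply this to the $p+1$ runs in turn, and use Markov's inequality. Given $\mathcal H$, the probability of (A.6) is at most
$$(Ct^{1/4})^{p+1}\exp\Big\{1-(1-C\varepsilon)\frac{\pi^2t}{8y^2}\Big\}.\tag{A.7}$$

**Step 5: conclusion.** Multiply (A.5) and (A.7). The factors that depend on $p$ combine to $(Ct^{-1/12})^p\le1$. Also $\ell=(y-2r)^2/2\ge y^2/2-Ct^{3/8}$. So the probability of $F$ with label $\lambda$ is at most
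$$\exp\Big\{-\frac{y^2}2-(1-C\varepsilon)\frac{\pi^2t}{8y^2}+Ct^{3/8}\Big\}\le\exp\Big\{-\frac\pi2\sqrt{(1-C\varepsilon)t}+Ct^{3/8}\Big\},$$
by the inequality of arithmetic and geometric means. Since $\varepsilon\sqrt t=t^{3/8}$, summing over the labels proves the upper bound.

#### Lower bound

Put $L^2=\frac\pi2\sqrt t$ and $m_1=\lceil L^2\rceil$. Put $\ell=L^2/2+C'L\log t$, with $C'$ a large constant. Fix an arm $j\ne b$, and consider four events.

1. The standardized rewards of arm $b$ satisfy the conclusions of Lemma 3.5 with $K=2k$.
2. Every arm $i\notin\{b,j\}$ has $\theta_i(m)\le\mu_b-\delta/2$ for all $m$, and $Q_i(m_1)\le2\sigma_i^2m_1$.
3. $\theta_j(n_0)\in[\mu_b,\mu_b+\sigma_b/t]$, and $|\theta_j(n_0)-\theta_b(m)|\ge t^{-3}$ for all $m\le t$.
4. $Q_j(n_0)^{(n_0-1)/2}\le t^{-3n_0}e^{-\ell}$.

The second event has probability at least $c$. Indeed, a Gaussian walk with negative drift stays negative with positive probability, and the variance condition has probability tending to one.

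Given the rewards of arm $b$, the third event has probability at least $c/t$, because the excluded set has length at most $2t^{-2}$. The fourth has probability at least $ct^{-3n_0}e^{-\ell}$, by the form of the chi-square density near zero. Since $\theta_j(n_0)$ and $Q_j(n_0)$ are independent, all four events occur with probability at least
$$c\,t^{-3n_0-1}\exp\Big\{-\ell-\frac{\pi^2t}{8L^2}\Big\}\ge\exp\Big\{-\frac\pi2\sqrt t-Ct^{1/4}\log t\Big\}.$$

We show that they force an error. While arm $j$ has count $n_0$, it is the rival of $b$. At count $m$, arm $b$ then has gap at most $\sigma_b(|W_m|+1)/m$. By (2), the bound $\log(1+z)\le z$, and Lemma 3.5,
$$h_b\le C\log t+\frac{(m-1)(|W_m|+1)^2}{2V_m}\le\ell .$$
The gap of arm $j$ is at least $t^{-3}$, so
$$h_j\ge\frac{n_0-1}2\log\frac1{Q_j(n_0)}-3(n_0-2)\log t>\ell .$$
Hence arm $j$ is not pulled again up to round $t$.

Any other inferior arm has gap at least $\delta/2$. At count $m_1$ its score is at least $\frac{m_1-2}2\log(cm_1)>\ell$, so its count never exceeds $m_1$. It follows that $N_{b,t}\ge t-2kL^2$. By Lemma 3.5(iv), $\theta_b(N_{b,t})<\mu_b\le\theta_j(n_0)$, and so $J_t\ne b$. ∎

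### A.10 Proof of Theorem 3.3 and Corollary 3.1

The upper bound in the theorem follows from (6) and Proposition 3.2.

For the lower bound, let $\mu_1=\mu_2=\mu<\mu_b$. Put $L^2=\sqrt{t\log t}$ and $m_1=\lceil C'L^2/\log t\rceil$. Require the standardized rewards of arms 1 and 2 to satisfy the conclusions of Lemma 3.5 with $K=1$. Their sample means then stay within a constant $A$ of $\mu$. Require the first $m_1$ rewards of every other arm to lie in $[\mu-A-2,\mu-A-1]$. These requirements have probability at least
$$c\exp\{-Ct/L^2-Cm_1\}\ge\exp\{-C\sqrt{t/\log t}\}.$$

While the other counts are at most $m_1$, arms 1 and 2 are each other's rivals. The one with the smaller count $n$ has $ng\le(\sigma_1+\sigma_2)L$ and $Q\ge cn$. By (2), its score is at most $CL^2$, where $C$ does not depend on $C'$.

Any other arm at count $m_1$ has gap at least 1 and $Q\le m_1$. Its score is thus at least $(m_1\log t)/5$, which exceeds $CL^2$ if $C'$ is large. So no other arm passes count $m_1$, and $J_t\in\{1,2\}$. This proves the theorem.

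For the corollary, $\delta e_t\le r_t\le e_t\max_i\Delta_i$ gives the statement on SR, and Theorem 3.1 gives the statement on CR. The probability of an error at some $s\ge t$ lies between $e_t$ and $\sum_{s\ge t}e_s$. Theorem 3.2 now gives the remaining claims. ∎

### A.11 Proof of Theorem 3.4

Let $\rho=(q/\sigma_{\max}^2)^{1/3}$.

#### Upper bound on $e_t$

Take $x=\rho t^{2/3}\log t$, so that the first term of (6) is negligible. Work on $F_t(x)$. For each arm $i$ with $N_{i,t}>t/\log t$, consider its last pull, made at count $n_i=N_{i,t}-1$. These counts sum to $(1-o(1))t$.

By Proposition 3.1(b), the rival $j_i$ at that pull has count $m_i<M$, and $|\theta_{j_i}(m_i)-\mu_i|\le\delta/4$. Lemma 3.2 and (4) give
$$\frac{q+Q_{j_i}(m_i)}{\nu_{m_i}m_i(m_i+1)}\le(1+o(1))\frac{\sigma_i^2}{n_i^2}.$$
It follows that
$$m_i\ge(1-o(1))\rho n_i^{2/3}\ge t^{2/3}/\log t,\qquad Q_{j_i}(m_i)\le C\log^5t .\tag{A.8}$$

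The arms $j_i$ are distinct. Indeed, suppose that $j_i=j_{i'}=j$ with $i\ne i'$ and $m_i\le m_{i'}$. Then
$$Q_j(m_{i'})\ge m_i\big(\theta_j(m_i)-\theta_j(m_{i'})\big)^2\ge m_i\delta^2/4,$$
contrary to (A.8). Subadditivity of $n\mapsto n^{2/3}$ gives $\sum_im_i\ge(1-o(1))\rho t^{2/3}$.

For a fixed $m\ge t^{2/3}/\log t$, (3) gives
$$\mathbb P\big(Q_j(m)\le C\log^5t\big)\le\Big(\frac{C\log^5t}m\Big)^{(m-1)/2}\le\exp\Big\{-(1-o(1))\frac m3\log t\Big\},$$
uniformly in $m$. There are at most $(t+1)^k$ choices of rival arms and their counts. Independence across arms now gives $\mathbb P(F_t(x))\le\exp\{-(1-o(1))\frac\rho3t^{2/3}\log t\}$.

#### Lower bound on $e_t$

Fix $\varepsilon\in(0,1)$; constants may now depend on it. Let arm $i$ have variance $\sigma_{\max}^2$. If $i=b$, choose any $j\ne b$ and put $\varsigma=1$. Otherwise put $j=b$ and $\varsigma=-1$. Set
$$m=\lceil(1+\varepsilon)^2\rho t^{2/3}\rceil,\qquad w=\sqrt{\varepsilon q/m},\qquad L^2=\eta m,\qquad K=3k/\eta,$$
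where the constant $\eta\in(0,1)$ is chosen below. Note that $w/m\le\sigma_i/t$. Consider three events.

1. The variables $\varsigma(X_{i,s}-\mu_i)/\sigma_i$ satisfy the conclusions of Lemma 3.5.
2. $\varsigma\sum_{s\le m'}(X_{j,s}-\mu_i)\in[0,w]$ for every $m'\le m$.
3. The first $3m$ rewards of every other arm lie in $[\mu_i-3,\mu_i-2]$.

In the second event, each reward must fall in an interval of length $w$ near $\mu_i$, so this event has probability at least $(cw)^m$. All three occur with probability at least
$$\exp\Big\{-\frac m2\log m-O(m)\Big\}=\exp\Big\{-(1+o(1))(1+\varepsilon)^2\frac\rho3t^{2/3}\log t\Big\}.$$

On these events $Q_j(m)\le mw^2=\varepsilon q$, so $\zeta_j(m)\le(1+o(1))(1+\varepsilon)^{-5/2}\sigma_i/t$. Lemma 3.5(ii) gives $\zeta_i(n)\ge c/n$ for $n\le\sqrt t$, and $\zeta_i(n)\ge(1-o(1))\sigma_i/n$ for $\sqrt t<n\le t$. Hence
$$\zeta_i(n)\ge(1+\varepsilon)^2\zeta_j(m)\qquad\text{for all }n_0\le n\le t .\tag{A.9}$$

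We claim that, up to round $t$, arm $j$ never passes count $m$ and no arm outside $\{i,j\}$ passes count $3m$. Suppose this has held so far. Then $j$ is the rival of $i$, and all gaps are bounded by a constant. So (2) gives $h_j\le(1+o(1))m\log m$.

An arm outside $\{i,j\}$ at count $3m$ has gap at least 1 and $Q\le3m$. Its score is at least $(\frac32-o(1))m\log m$, so it is not pulled.

Now let arm $j$ have count $m$ and arm $i$ have count $n$, and put $z=g_i/\zeta_i(n)$. We have $g_i\le\sigma_i(|W_n|+1)/n$. Lemma 3.5(iii) then gives $z^2\le C_a\eta m$ for large $t$, where $C_a$ depends only on $a$. By Lemma 3.1,
$$v_i\ge\zeta_i(n)\Psi_\infty(z),\qquad \Psi_\infty(z)\ge\mathbb P(Z>z+1)\ge ce^{-C_a\eta m}.\tag{A.10}$$
There are two cases.

- *The rival of $j$ is not $i$.* Then $g_j\ge1$, so $h_j\ge cm\log m$. By (A.10), $h_i=O(m)$.
- *The rival of $j$ is $i$.* Then $g_j=g_i$. Write $T_{\nu_m}=Z/\sqrt U$, and split according to whether $U\ge(1+\varepsilon)^{-2}$. The complementary event has probability at most $e^{-2c_\varepsilon m}$, where $c_\varepsilon>0$ does not depend on $\eta$. By (A.9) and the Cauchy–Schwarz inequality,
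$$v_j\le\frac{\zeta_i(n)}{1+\varepsilon}\Psi_\infty(z)+2\zeta_i(n)e^{-c_\varepsilon m}.$$
Choose $\eta<c_\varepsilon/C_a$. Then (A.10) gives $v_j<v_i$.

In neither case is arm $j$ pulled, which proves the claim.

Consequently $N_{i,t}\ge t-3km=t-KL^2$. After round $t$, Lemma 3.5(iv) and the second event give
$$\varsigma(\theta_i-\mu_i)<0\le\varsigma(\theta_j-\mu_i).$$
For either value of $\varsigma$, arm $b$ is not the leader. Letting $\varepsilon\to0$ completes the proof. ∎

### A.12 Proof of Proposition 3.3

Lemmas 3.1 and 3.2 remain valid when $q+Q_i(m)$ is replaced by $\max\{q+Q_i(m),\nu_ms_0^2\}$. This quantity is at least $Q_i(m)$, and on $G_t(x)$ it is at most $Cm$ for a mature arm. So the proof of Proposition 3.1 applies, with other constants.

Take $x=\kappa t$ with $\kappa>0$ small. On $F_t(x)$, some arm $i$ is pulled at a count $n\ge t/k-1\ge C_3x$, and its rival $j$ has count $m<M$. Lemma 3.2 gives
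$$s_0/M\le\zeta_j(m)\le\zeta_i(n)\le C/n .$$
Thus $\lceil C_1\kappa t\rceil\ge ct$ with $c$ independent of $\kappa$, which is false for small $\kappa$. Hence $F_t(x)$ is a null event, and (6) gives $e_t\le5kte^{-\kappa t}$.

For the lower bound, require the first $t$ rewards of arm $b$ to be negative and those of one other arm to be positive. This event has probability at least $e^{-Ct}$ and forces an error. ∎
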